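# Optimal Risk Bounds under Non-Uniform Label Noise with Repeated Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

In many applications, training labels come from several annotators and the noise rate varies from one pattern to another. Ghosh, Kumar and Sastry showed that, with $k$ classes and one label per pattern, minimizing a symmetric loss gives at most $1/\lambda$ times the best noise-free risk. Here $\lambda=1-k\eta_{\max}/(k-1)$, and $\eta_{\max}$ is the largest noise rate. We determine how far this factor can be lowered when each pattern has $m$ labels.

For $k\ge3$, the best factor for learners that select a classifier from the given class is exactly $\coth^2(m\operatorname{artanh}\sqrt\lambda)$. Thus order $\lambda^{-1/2}$ labels are necessary and sufficient for a constant factor. Two classes need order $\lambda^{-1}$ labels, and plurality voting needs order $\lambda^{-2}$ for fixed $k$. If the loss need not be symmetric, the factor is squared up to constants, and it is infinite when $k=2$ or $m=1$.

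We also give matching bounds for $n$ training patterns. For $k\ge3$ and $n$ at least polynomially large, the best factor of any learner has order
$$1+\frac1\lambda\left(\frac1{m^2}+\frac1{m\ln n}+\frac1{\sqrt{km\ln^3n}}\right).$$

## 1 Introduction

Large training sets are often labelled by crowd workers. Some patterns are harder to label than others, so the probability of a wrong label depends on the pattern. The learner does not know this dependence.

Ghosh, Kumar and Sastry [1] studied this situation under the name *simple non-uniform noise*: the noise rate is any function of the pattern, and all wrong labels are equally likely. They considered symmetric losses, such as mean absolute error (MAE). Suppose the best classifier in a class has noise-free risk $\rho$. Their Theorem 2 says that a minimizer of the noisy risk has noise-free risk at most
$$\frac{\rho}{\lambda},\qquad \lambda=1-\frac{k\eta_{\max}}{k-1}.\tag{1}$$
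They remark that this bound may be loose under heavy noise. The usual remedy for heavy noise is to collect $m$ labels for each pattern and take a vote.

In this paper we ask how far (1) can be improved by any use of the $m$ labels. We find the best factor exactly, both for symmetric losses and for general losses. We then find its order when only $n$ patterns are available. The lower bounds place no restriction on computation. The upper bounds come from risk minimization with a reweighted loss.

The table shows the resulting order of the number of labels per pattern needed to replace $1/\lambda$ by an absolute constant.

| Method | $k=2$ | $k\ge3$ |
|---|---|---|
| Plurality vote (lower bound) | $\frac1{\lambda^2}$ | $\frac1\lambda+\frac1{k\lambda^2}$ |
| Best learner, $n$ patterns | $\frac1\lambda+\frac1{\lambda^2\ln n}$ | $\frac1{\sqrt\lambda}+\frac1{\lambda\ln n}+\frac1{k\lambda^2\ln^3n}$ |
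| Best learner, $n$ unrestricted | $\frac1\lambda$ | $\frac1{\sqrt\lambda}$ |

For fixed $k\ge3$, the fourth root of the number of labels needed by voting is enough. The middle row shows the price: any polynomial saving over voting requires $n$ to be exponential in a power of $1/\lambda$.

### 1.1 Related Work

Symmetric losses were analysed for two classes in [2] and for many classes in [1]. Under instance-dependent noise, consistency over the class of all classifiers is studied in [3]. Minimax bounds on the irreducible excess risk are given in [4, 5]. These works use one label per pattern. When the noise probabilities are known, a linear combination of loss values removes the bias exactly [6, 7]. Our losses have the same form, but the noise rates remain unknown.

Repeated labelling is studied in [8, 9, 10]. The work closest in aim is that of Cheng and Duchi [11]. They show that majority voting can restore consistency over restricted classes as $m$ grows. We compare all ways of using the labels at each finite $m$, and find that voting is far from optimal. We know of no earlier determination of the best factor for $m\ge2$.

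Our method comes from the estimation of non-smooth functionals [12, 13, 14]. There, polynomial approximation and sample splitting give estimators, and moment matching gives lower bounds. In particular, the Chebyshev problem in Lemma 3(b) is the one used by Wu and Yang [14] for support size. Our two-class scale, $\max\{1/m,1/\sqrt{m\ln n}\}$, also appears in the estimation of binomial mixtures [15]. Recently, moment matching has been applied to repeated pairwise comparisons [16], and odd polynomials to the estimation of majority-vote accuracy [17]. Our contribution is the optimal risk guarantees, including the faster rates for $k\ge3$ and the exact cost of giving up symmetry.

## 2 Preliminaries and Problem Statement

In this section we define the problem and collect the tools used in the proofs.

### 2.1 Risk Minimization with Repeated Labels

The classes are $[k]=\{1,\dots,k\}$. The feature space is infinite, and we take it to contain the positive integers. A *problem* consists of a distribution of pairs $(x,y)$ and noise rates $\eta_x\le\eta_{\max}$, where $0<\eta_{\max}<(k-1)/k$.

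The learner receives $n$ independent pairs $(x,z)$, where $z=(z_1,\dots,z_m)$ is a vector of *votes*. Given $(x,y)$, the votes are independent, and each takes any given wrong value with probability $\eta_x/(k-1)$. Equivalently, a vote copies $y$ with probability
$$s_x=1-\frac{k\eta_x}{k-1}\in[\lambda,1]$$
and is otherwise uniform on $[k]$. We call $s_x$ the *signal*. We write $Q_{s,y}$ for the law of $z$ and $\mathbb E_{s,y}$ for its expectation.

For a loss $L\ge0$ and a class $\mathcal F$, let
$$R_L(f)=\mathbb E\,L(f(x),y),\qquad \rho=\inf_{f\in\mathcal F}R_L(f).$$
We assume that $\mathbb E\,L(f(x),c)$ is finite for all $f\in\mathcal F$ and $c\in[k]$. The loss is *symmetric* if $\sum_cL(f(x),c)$ is a constant independent of $f$ and $x$.

When $f(x)$ is a probability vector, we normalize MAE as $1-f_y(x)$. This loss is symmetric and equals the 0–1 loss on hard predictions. Categorical cross entropy (CCE), $-\ln f_y(x)$, is not symmetric.

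A learner *achieves factor $\alpha$* if for every $\epsilon>0$ there is an $n$ such that, on every problem, its output satisfies
$$R_L(\hat f)\le\alpha\rho+\epsilon$$
with probability at least $2/3$. Learners may be randomized and may know $\lambda$. A learner is *proper* if $\hat f\in\mathcal F$.

### 2.2 Weighted Loss Functions

A *weight rule* is a map $w:[k]^m\to\mathbb R^k$. It defines the loss
$$L_w(f(x),z)=\sum_c w_c(z)\,L(f(x),c).$$
We say that $w$ has *response* $\phi$ and *offset* $\psi$ if, for all $c,y$ and $s\in[0,1]$,
$$\mathbb E_{s,y}\,w_c=\phi(s)\mathbf 1\{c=y\}+\psi(s).$$
The next lemma is the argument used for (1) in [1].

**Lemma 1.** *Suppose $0<\phi_-\le\phi\le\phi_+$ on $[\lambda,1]$, and either $L$ is symmetric or $\psi=0$. If $f$ minimizes $\mathbb E L_w$ over $\mathcal F$ to within $\epsilon$, then $R_L(f)\le(\phi_+\rho+\epsilon)/\phi_-$.*

**Proof.** Up to a constant independent of $f$, the weighted risk equals $\mathbb E[\phi(s_x)L(f(x),y)]$. This lies between $\phi_-R_L(f)$ and $\phi_+R_L(f)$. ∎

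Let $\zeta_c(v)=1$ if $v=c$, and $\zeta_c(v)=-1/(k-1)$ otherwise. Define
$$U_{j,c}(z)=\binom mj^{-1}\sum_{S\subseteq[m],\,|S|=j}\ \prod_{i\in S}\zeta_c(z_i).$$
Expanding $Q_{s,y}(z)=k^{-m}\prod_i\big(1+s(k-1)\zeta_y(z_i)\big)$ gives
$$Q_{s,y}=\sum_{j=0}^m s^jG_{j,y},\qquad G_{j,y}=k^{-m}\binom mj(k-1)^jU_{j,y}.\tag{2}$$
Directly from the definitions,
$$G_{0,y}=k^{-m},\qquad \sum_cG_{1,c}=0,\qquad G_{j,2}=(-1)^jG_{j,1}\ \text{ if }k=2.\tag{3}$$

For $k\ge3$, let $\mathcal P_d$ be the span of $s,s^2,\dots,s^d$, and put $q=2$. For $k=2$, let $\mathcal P_d$ be the span of the odd powers among these, and put $q=1$. The number $\kappa_j=1-(-1/(k-1))^j$ is at least $3/4$ whenever $s^j\in\mathcal P_d$.

**Lemma 2.** *If $P(s)=\sum_jp_js^j\in\mathcal P_m$, the rule $w^P_c=\sum_jp_jU_{j,c}/\kappa_j$ has response $P$. Moreover, for $1\le j\le m$,*
$$\mathbb E_{s,y}U_{j,c}^2\le\Big(s^2+\frac jm\Big(s+\frac3k\Big)\Big)^j.\tag{4}$$

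**Proof.** Each $\zeta_c(z_i)$ has mean $s\zeta_c(y)$. By independence,
$$\mathbb E_{s,y}U_{j,c}=s^j\big(\kappa_j\mathbf 1\{c=y\}+1-\kappa_j\big),\tag{5}$$
which gives the response.

The second moment $v$ of $\zeta_c(z_i)$ is at most $s+1/k+(k-1)^{-2}\le s+3/k$. Two independent random $j$-subsets of $[m]$ share exactly $i$ elements with probability at most $\binom ji(j/m)^i$. Hence
$$\mathbb E_{s,y}U_{j,c}^2\le\sum_i\binom ji(j/m)^iv^is^{2(j-i)}=(s^2+jv/m)^j.\qquad∎$$

### 2.3 An Extremal Problem

Let $\mathcal V$ be a finite-dimensional space of polynomials vanishing at $0$, some member of which is positive on $[\lambda,1]$. Define
$$A(\mathcal V,\lambda)=\min\{A:\ \text{some }P\in\mathcal V\text{ has }1\le P\le A\text{ on }[\lambda,1]\}.$$
The minimum exists by compactness. It exceeds $1$ because $\mathcal V$ contains no nonzero constant. Write $A_d(\lambda)=A(\mathcal P_d,\lambda)$.

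Let $T_d$ be the Chebyshev polynomial. We use the classical inequalities of Chebyshev, Markov and Bernstein [18]. If $p$ has degree at most $d$ and $|p|\le1$ on $[-1,1]$, then:

- $|p(t)|\le T_d(|t|)$ for real $|t|\ge1$;
- $|p'(t)|\le\min\{d^2,\ d/\sqrt{1-t^2}\}$ on $[-1,1]$;
- $|p(t)|\le(2|t|+1)^d$ for complex $t$.

**Lemma 3.**

*(a) Let $A=A(\mathcal V,\lambda)$. There are nonnegative measures $a,b$ on $[\lambda,1]$, of masses $A/(1+A)$ and $1/(1+A)$, with $\int P\,da=\int P\,db$ for all $P\in\mathcal V$.*

*(b) If $k\ge3$, then $A_d(\lambda)=\coth^2(d\operatorname{artanh}\sqrt\lambda)$.*

*(c) $A_d(\lambda)\ge1/(2d^q\lambda)$.*

*(d) Some $P_d\in\mathcal P_d$ satisfies $\frac1{20}\min\{1,d^qs\}\le P_d(s)\le1$ on $[0,1]$. The absolute values of its coefficients sum to at most $14^d$.*

**Proof.** (a) Rescaling $P$ shows that the uniform distance on $[\lambda,1]$ from the constant $1$ to $\mathcal V$ is $(A-1)/(A+1)$. By the Hahn–Banach and Riesz theorems, some signed measure of total variation norm $1$ annihilates $\mathcal V$ and has total mass $(A-1)/(A+1)$. Take its positive and negative parts.

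(b) Put $p=(A+1-2P)/(A-1)$. The conditions on $P$ say that $|p|\le1$ on $[\lambda,1]$ and $p(0)=(A+1)/(A-1)$. By Chebyshev's inequality, the largest possible value of $p(0)$ is
$$T_d\Big(\frac{1+\lambda}{1-\lambda}\Big)=\cosh2d\theta,\qquad\text{where }\tanh\theta=\sqrt\lambda.$$
A rescaled $T_d$ attains it. Solving for $A$ gives $\coth^2d\theta$.

(c) For $k\ge3$, use $\tanh d\theta\le d\tanh\theta$. For $k=2$ we may assume $d\lambda\le1/2$. Let $P$ be optimal and let $M=\max_{[-1,1]}|P|$. For $|s|\le\lambda$, Bernstein's inequality gives $|P(s)|\le\frac\pi2d\lambda M<M$. Since $P$ is odd, it follows that $M\le A_d(\lambda)$. Thus $1\le P(\lambda)\le\frac\pi2d\lambda A_d(\lambda)$.

(d) For $k\ge3$, put $r=d+1$ and $s=\sin^2\theta$ with $0\le\theta\le\pi/2$. Using the Fejér kernel, define
$$P_d(s)=1-\Big(\frac{\sin r\theta}{r\sin\theta}\Big)^2=\frac4{r^2}\sum_{j=1}^d(r-j)\sin^2j\theta.$$
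This is at most $1$, and it lies in $\mathcal P_d$ because $2\sin^2j\theta=1-T_j(1-2s)$. If $r\theta\le\pi/2$, then $\sin j\theta\ge2j\sqrt s/\pi$, so $P_d(s)\ge4(r^2-1)s/(3\pi^2)$. Otherwise $r\sin\theta\ge r\sin(\pi/2r)\ge\sqrt2$, so $P_d(s)\ge1/2$.

For $k=2$, let $r$ be the largest odd integer with $2r-1\le d$. Then $r\ge d/4$. Define the odd polynomial
$$P_d(s)=\frac1{2r}\int_0^s\Big(\frac{T_r(t)}t\Big)^2dt.$$
On $[0,1]$ we have $|T_r(t)|=|\sin(r\arcsin t)|\le\min\{rt,1\}$, so $P_d\le1$. For $t\le1/r$ we have $|T_r(t)|\ge2rt/\pi$, so $P_d(s)\ge\frac2{\pi^2}\min\{1,rs\}$.

In both cases $|P_d|\le1$ on $[0,1]$, so $|P_d|\le7^d$ on the unit circle. By Cauchy's estimate, the absolute coefficients sum to at most $d\,7^d\le14^d$. ∎

## 3 Theoretical Results

We find the best factor for symmetric losses in Theorem 1 and for general losses in Theorem 2. Theorems 3 and 4 treat a given sample size.

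Let $f^1$ and $f^2$ be the classifiers that always predict class 1 and class 2. The following lemma turns two similar vote distributions into a hard problem.

**Lemma 4.** *Let $a,b$ be nonnegative measures on $[\lambda,1]$ of masses $1-\beta$ and $\beta$, where $0<\beta\le1/2$. For $I\in\{1,2\}$, put*
$$M_I=\int Q_{s,I}\,da(s)+\int Q_{s,3-I}\,db(s).$$
*Suppose $\mathrm{TV}(M_1,M_2)\le1/(10n)$. Let $L$ be MAE and let $\mathcal F$ contain $f^1,f^2$.*

*For every learner using $n$ patterns and every $\epsilon>0$, there is a problem with $\rho\le\beta+\epsilon$ on which $R_L(\hat f)\ge1/2-\epsilon$ with probability at least $0.4$. If the learner always outputs $f^1$ or $f^2$, then $1/2$ can be replaced by $1-\beta$.*

**Proof.** We draw a problem at random. Let $x$ be uniform on $[N]$, and choose $I\in\{1,2\}$ uniformly. Independently for each $x$, with probability $1-\beta$ assign class $I$ and a signal drawn from $a/(1-\beta)$. Otherwise assign class $3-I$ and a signal drawn from $b/\beta$.

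Let $\bar f=\frac1N\sum_{x\in[N]}\hat f(x)$. Let $\hat I\in\{1,2\}$ index the larger of $\bar f_1,\bar f_2$, with ties going to $1$. The training patterns are distinct with probability at least $1-n^2/N$. Given $I$ and distinct patterns, the vote vectors are independent with law $M_I$. Therefore
$$\Pr[\hat I\ne I]\ge0.45\,(1-n^2/N).$$
When $\hat I\ne I$, the number
$$r=1-(1-\beta)\bar f_I-\beta\bar f_{3-I}$$
is at least $1/2$. It equals $1-\beta$ if also $\hat f\in\{f^1,f^2\}$.

Condition on $I$, the sample and the learner's randomness. The classes of unsampled patterns are still independent with their original law. By Hoeffding's inequality, $|R_L(\hat f)-r|\le\epsilon/2+n/N$ except with probability $2e^{-N\epsilon^2/2}$. Also $R_L(f^I)\le\beta+\epsilon$ with probability tending to $1$ as $N\to\infty$.

For large $N$, the claimed bounds on $\rho$ and $R_L(\hat f)$ thus hold together with probability above $0.4$. By averaging, the same is true for some fixed problem. ∎

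**Theorem 1.** *Let $k\ge2$, $m\ge1$ and $0<\lambda<1$.*

*(i) There is a weight rule $w$ such that, for every symmetric loss and every class, any minimizer $f$ of $\mathbb EL_w$ has $R_L(f)\le A_m(\lambda)\rho$. For finite classes, minimizing the empirical weighted risk achieves factor $A_m(\lambda)$.*

*(ii) For MAE and $\mathcal F=\{f^1,f^2\}$, no proper learner achieves a factor below $A_m(\lambda)$. No learner of any kind achieves a factor below $(1+A_m(\lambda))/2$.*

*In particular, for $k\ge3$ the best factor for proper learners is $\coth^2(m\operatorname{artanh}\sqrt\lambda)$.*

**Proof.** (i) Let $P$ attain $A_m(\lambda)$, and apply Lemmas 1 and 2 to $w^P$. A nonnegative symmetric loss is bounded, and so is $w^P$. Hence the empirical weighted risks converge uniformly over a finite class, at a rate independent of the problem.

(ii) Take $a,b$ from Lemma 3(a) with $\mathcal V=\mathcal P_m$. By (2),
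$$M_1-M_2=\sum_{j=0}^m(G_{j,1}-G_{j,2})\int s^j\,d(a-b).\tag{6}$$
If $s^j\in\mathcal P_m$, the integral vanishes. For the remaining $j$, we have $G_{j,1}=G_{j,2}$ by (3). So $M_1=M_2$, and Lemma 4 applies for every $n$ with $\beta=1/(1+A_m(\lambda))$. Letting $\epsilon\to0$ gives $\alpha\ge(1-\beta)/\beta$ for proper learners and $\alpha\ge1/(2\beta)$ for all learners. ∎

**Remark 1.** Since $A_1(\lambda)=1/\lambda$, no proper learner improves (1) using a single label. Since $A_m(\lambda)>1$, no finite number of labels gives exact noise tolerance. By Lemma 3, $A_m(\lambda)$ has order $1+1/(m^q\lambda)$. Two classes are harder because the even powers of $s$ in (2) then carry no information about the class.

**Remark 2.** Consider plurality voting with random tie-breaking. More generally, consider any rule with a response $\phi$ that outputs a probability vector and follows a unanimous vote. Then $\phi(1)=1$, while
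$$\phi(\lambda)\le\mathrm{TV}(Q_{\lambda,1},Q_{\lambda,2})\le\lambda\min\{m,\sqrt{2km}\}.$$
The two bounds follow from coupling and from Pinsker's inequality against uniform votes.

Put mass $1-\rho$ on a pattern of class 1 with signal $\lambda$, and mass $\rho$ on a pattern of class 2 with signal 1. The rule prefers $f^2$ whenever $\rho>\phi(\lambda)(1-\rho)$. A constant factor therefore requires $m=\Omega(1/\lambda+1/(k\lambda^2))$.

For example, take $k=10$ and $\eta_{\max}=0.8$, the highest uniform noise rate used in [1]. Then $A_m=\big((2^m+1)/(2^m-1)\big)^2$, which is $9,\ 2.78,\ 1.65$ for $m=1,2,3$. The factors $1/\phi(\lambda)$ for plurality voting are $9,\ 9,\ 7.64$.

### 3.1 Loss Functions without Symmetry

We next ask whether the symmetry assumption can be dropped. For $k\ge3$ and $m\ge2$, let
$$B_m(\lambda)=A(\operatorname{span}\{s^2,\dots,s^m\},\lambda).$$
For $k=2$ or $m=1$, let $B_m(\lambda)=\infty$.

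**Theorem 2.**

*(i) If $k\ge3$ and $m\ge2$, Theorem 1(i) holds for every bounded loss with $B_m(\lambda)$ in place of $A_m(\lambda)$. Its statement about minimizers of $\mathbb EL_w$ also holds for unbounded losses. Moreover,*
$$\max\Big\{1,\frac1{2m^4\lambda^2}\Big\}\le B_m(\lambda)\le A_{\lfloor m/2\rfloor}(\lambda)^2.$$

*(ii) For all $k,m$ and every $\alpha<B_m(\lambda)$, there is a class of two classifiers for which no proper learner achieves factor $\alpha$ under CCE.*

**Proof.** (i) By (5), $\sum_cU_{j,c}$ has mean $\gamma_js^j$, where $\gamma_j=1+(k-1)(1-\kappa_j)$. For $k\ge3$ and $j\ge2$ we have $\gamma_j\ge1/2$. Thus
$$\frac1{\kappa_j}\Big(U_{j,c}-\frac{1-\kappa_j}{\gamma_j}\sum_{c'}U_{j,c'}\Big)$$
has mean $s^j\mathbf 1\{c=y\}$. Every polynomial in the span of $s^2,\dots,s^m$ is therefore a response with zero offset, and Lemma 1 applies as before.

Squaring the optimal member of $\mathcal P_{\lfloor m/2\rfloor}$ gives the upper bound on $B_m(\lambda)$. For the lower bound, assume $2m^4\lambda^2<1$. Let $P$ attain $B_m(\lambda)$ and put $M=\max_{[0,1]}|P|$. Two applications of Markov's inequality give $|P(s)|\le2m^4s^2M$, which is less than $M$ on $[0,\lambda]$. Hence $M\le B_m(\lambda)$, and $1\le P(\lambda)\le2m^4\lambda^2B_m(\lambda)$.

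(ii) If $B_m(\lambda)$ is finite, take $a,b$ from Lemma 3(a) for the span of $s^2,\dots,s^m$. Otherwise let $a$ be the unit mass at $1$ and let $b=0$. In both cases their masses satisfy $|a|>\alpha|b|$.

Put $\nu_j=\int s^j\,d(a-b)$. Choose a signed measure $\chi$ on $[\lambda,1]$ with polynomial density and with moments
$$\chi_0=\frac{\nu_0}{k-1},\qquad\chi_j=(-1)^j\nu_j\quad(1\le j\le m).$$
This is possible because the Gram matrix of $1,s,\dots,s^m$ is invertible.

We define two joint laws of class and signal. For small $t>0$, let $\omega$ be the uniform measure on $[\lambda,1]$ of mass $(1-t|a|)/(k-1)$.

- Under $\mu$, class 1 has signal measure $ta$, and each other class has $\omega$.
- Under $\mu'$, class 1 has signal measure $tb$, and each other class has $\omega+t\chi$.

Both are probability measures when $t$ is small. Their vote laws differ by
$$t\sum_{j=0}^m\Big(\nu_jG_{j,1}-\chi_j\sum_{c\ge2}G_{j,c}\Big).$$
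By (3), the terms $j=0,1$ vanish, and for $k=2$ so do all the others. For $k\ge3$ and $j\ge2$, we have $\nu_j=\chi_j=0$. So the two vote laws are equal.

Let $X_1$ and $X_2$ be the odd and even integers, and let $V\ge1$. The classifier $g^I$ predicts the uniform vector on $X_I$. Elsewhere it gives class 1 probability $e^{-V}$ and divides the rest evenly.

Let $x$ be uniform on $[N]$, with $N$ even, and draw $I\in\{1,2\}$ uniformly. Assign classes and signals independently, from $\mu$ on $X_I$ and from $\mu'$ on $X_{3-I}$. With probability tending to $1$ as $N\to\infty$,
$$R_L(g^I)\le\tfrac12t|b|V+\ln(2k)+1,\qquad R_L(g^{3-I})\ge\tfrac12t|a|V-1.$$
Fix $V$ so large that these bounds imply $R_L(g^{3-I})\ge\alpha R_L(g^I)+1$.

Given distinct training patterns, the sample is independent of $I$. A proper learner for $\{g^1,g^2\}$ therefore outputs $g^{3-I}$ with probability tending to $1/2$. Averaging, as in Lemma 4, gives a fixed problem on which it fails with probability above $0.4$. ∎

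**Remark 3.** When finite, $B_m(\lambda)$ is within absolute constant factors of $A_m(\lambda)^2$. Thus, with at least three classes and two labels, dropping symmetry squares the factor. In the other cases, it leaves no finite factor for proper learners. The weights can be negative, so the weighted CCE need not be convex.

### 3.2 Learning from a Finite Training Set

The optimal weights in Theorem 1 can be very large, so their averages may converge slowly. We now show that no learner avoids this cost. For $n\ge3$, put $\ell=\ln n$ and
$$\sigma=\begin{cases}\max\Big\{\dfrac1{m^2},\ \dfrac1{m\ell},\ \dfrac1{\sqrt{km\ell^3}}\Big\},&k\ge3,\\[3mm]\max\Big\{\dfrac1m,\ \dfrac1{\sqrt{2m\ell}}\Big\},&k=2.\end{cases}$$
In the proofs we write
$$\Lambda(t)=\max\Big\{\frac tm,\sqrt{\frac t{km}}\Big\},\qquad g(t)=\frac{\Lambda(t)}{t^q}.$$
The function $g$ is nonincreasing, and $g(ut)\ge u^{-3/2}g(t)$ for $u\ge1$. Also $g(m)=m^{-q}$ and $\sigma=g(\min\{m,\ell\})$.

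**Theorem 3.** *Let $L$ be MAE and let $\mathcal F$ be any class containing $f^1,f^2$. Suppose a learner, proper or not, uses $n\ge3$ patterns and satisfies $R_L(\hat f)\le\alpha\rho+1/4$ with probability at least $2/3$ on every problem. Then*
$$\alpha\ge\frac14\Big(1+\frac{\sigma}{320\,\lambda}\Big).$$

**Proof.** Put $d=\lceil\log_2(10n)\rceil\le6\ell$. We find measures satisfying Lemma 4 with $\beta=1/(1+A)$, where
$$A\ge\frac{g(\min\{m,d\})}{8e\lambda}\ge\frac{\sigma}{8e\,6^{3/2}\lambda}\ge\frac\sigma{320\,\lambda}.\tag{7}$$
Letting $\epsilon\to0$ in that lemma gives $1/2\le\alpha\beta+1/4$, which is the claim.

If $d\ge m$, use the measures from Theorem 1 together with Lemma 3(c). Now suppose $d<m$, and put $\tau=\Lambda(d)/(4e)<1$. If $\lambda\ge\tau$, take $a=b$; then (7) holds with $A=1$.

Otherwise, apply Lemma 3(a) to $\mathcal P_d$ on $[\lambda/\tau,1]$, and rescale the measures to $[\lambda,\tau]$. By Lemma 3(c), $A=A_d(\lambda/\tau)\ge\tau/(2d^q\lambda)$, which gives (7).

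It remains to bound the distance between $M_1$ and $M_2$. Under uniform votes, $(k-1)\zeta_y(z_i)$ has mean $0$, mean absolute value at most $2$, and variance $k-1$. Products over different subsets are orthogonal. The triangle and Cauchy–Schwarz inequalities, with $\binom mj\le(em/j)^j$, give for $j>d$
$$\|G_{j,y}\|_1\le\min\Big\{\binom mj2^j,\ \binom mj^{1/2}k^{j/2}\Big\}\le\Big(\frac{2e}{\Lambda(d)}\Big)^j=(2\tau)^{-j}.$$
The terms of (6) with $j\le d$ vanish. In the others, the integral has absolute value at most $\tau^j$. Hence
$$\mathrm{TV}(M_1,M_2)\le\sum_{j>d}2^{-j}\le\frac1{10n}.\qquad∎$$

**Theorem 4.** *There is an absolute constant $K$ with the following property. For all $k,m$ and $n\ge k^{220}$, there is a weight rule $\bar w$ depending only on $k,m,n$. For every $\lambda$, every symmetric loss with values in $[0,1]$, every finite class $\mathcal F$ and every $\delta\in(0,1)$, a minimizer $\hat f$ of the empirical $L_{\bar w}$-risk satisfies*
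$$R_L(\hat f)\le K\Big(1+\frac\sigma\lambda\Big)\Big(\rho+n^{-1/8}\sqrt{\ln(2|\mathcal F|/\delta)}\Big)$$
*with probability at least $1-\delta$.*

**Proof.** Put $d=\lfloor\ell/88\rfloor$. Then $d\ge\ln k$ and $d\ge\ell/176$. We construct a rule $w$ such that, for an absolute constant $c_0>0$ and all $s\in[0,1]$,
$$c_0\min\{1,s/\sigma\}\le\phi(s)\le2,\qquad\mathbb E_{s,y}w_c^2\le3e^{7d}.\tag{8}$$

*Case 1: $m\le1280d$.* Put $d'=\min\{m,d\}\ge m/1280$, and take $w=w^{P_{d'}}$. The bounds on $\phi$ follow from Lemma 3(d) and $\sigma\ge m^{-q}$. The moment bound follows from $|w_c|\le\frac43\,14^d$.

*Case 2: $m>1280d$.* We use half of the votes to detect a large signal, and apply a polynomial to the other half only if none is detected. Put
$$h=\lfloor m/2\rfloor,\qquad\tau=\max\Big\{\frac{640d}h,\sqrt{\frac{640d}{kh}}\Big\}\le1,\qquad P(s)=P_d(s/\tau).$$
Call a class *prominent* if its share of the first $h$ votes is at least $1/k+\tau/4$. Compute $w^P$ from the next $h$ votes, and set
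$$w_c=\mathbf 1\{c\text{ is prominent}\}+\mathbf 1\{\text{no class is prominent}\}\,w^P_c.$$

Let $\pi_1$, $\pi_2$ and $\pi_0$ be the probabilities that the true class, a given wrong class, and no class is prominent. These depend on $s$ but not on $y$. By independence of the two halves, $w$ has response
$$\phi=\pi_1-\pi_2+\pi_0P.$$
Comparison of binomial laws gives $\pi_1\ge\pi_2$. We also have $1-\pi_1-(k-1)\pi_2\le\pi_0\le1-\pi_1$.

A vote goes to a given wrong class with probability at most $1/k$. It goes to the true class with probability between $1/k+s/2$ and $1/k+s$. For $t\ge\tau$, the definition of $\tau$ gives
$$\frac{ht^2}{32(1/k+t)}\ge\frac{\min\{hkt^2,ht\}}{64}\ge\frac{10dt}\tau.$$
Put $u=\max\{1,s/\tau\}$. The Chernoff bounds for deviations $\tau/4$ and $s/4$ now give
$$\pi_2\le e^{-10d}\ \text{ for all }s,\qquad1-\pi_1\le e^{-10du}\ \text{ for }s\ge\tau.\tag{9}$$

For $s\le\tau$ we have $0\le P\le1$. Since $k\le e^d$,
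$$1\ge\phi\ge(\pi_1-\pi_2+\pi_0)P\ge(1-k\pi_2)P\ge P/2.$$
For $s\ge\tau$ we have $|P(s)|\le(14u)^d\le e^{3du}$, so (9) gives $|\phi-1|\le2e^{-10}+e^{-7}<1/2$. In both ranges,
$$\tfrac1{40}\min\{1,d^qs/\tau\}\le\phi(s)\le2.$$
Since $h\ge m/3$, we have $\tau/d^q\le1920\,g(d)\le1920\cdot176^{3/2}\sigma$. This proves the first part of (8).

For the second part, apply (4) with $h$ votes. For $j\le d$ it gives $\mathbb E_{s,y}U_{j,c}^2\le(2u\tau)^{2j}$. Minkowski's inequality and Lemma 3(d) then give
$$\mathbb E_{s,y}(w^P_c)^2\le\tfrac{16}9(28u)^{2d}\le2e^{7du}.$$
Therefore $\mathbb E_{s,y}w_c^2\le1+2\pi_0e^{7du}\le3e^{7d}$, where we use (9) when $u>1$.

*Truncation.* In either case, (8) gives
$$\mathbb E\|w\|_1^2\le3k^2e^{7d}\le e^{11d}\le n^{1/8}.$$
Set $\bar w=w\,\mathbf 1\{\|w\|_1\le n^{1/4}\}$. This changes each weighted risk by at most $n^{-1/8}$. By Hoeffding's inequality, with probability at least $1-\delta$, all empirical $L_{\bar w}$-risks are within
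$$\Delta=n^{-1/4}\sqrt{2\ln(2|\mathcal F|/\delta)}$$
of their means. Then $\hat f$ minimizes $\mathbb EL_w$ to within $2n^{-1/8}+2\Delta$. Lemma 1 and (8) complete the proof. ∎

**Remark 4.** For $\delta=1/3$, the additive term in Theorem 4 is below $1/4$ once $n$ exceeds a fixed polynomial in $k$, $1/\lambda$ and $\ln|\mathcal F|$. From then on, Theorems 3 and 4 match up to absolute constants, and the best factor has order $1+\sigma/\lambda$. The rule attaining this order does not use $\lambda$. We have not tried to optimize the constants.

**Remark 5.** Solving $\sigma=O(\lambda)$ for $m$ gives the middle row of the table in Section 1. For fixed $k$, small $\lambda$ and polynomial sample size, the largest possible saving in labels over voting has order $\ln^3n$ when $k\ge3$, and $\ln n$ when $k=2$.

One can also solve for $n$. With $m$ of order $1/\lambda$, a sufficiently large constant factor needs $\exp(\Theta(\lambda^{-1/3}))$ patterns for three classes. It needs $\exp(\Theta(\lambda^{-1}))$ patterns for two.

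## 4 Conclusion

We have determined how far the risk bound of [1] for simple non-uniform noise can be improved. With one label per pattern, no proper learner improves it. With $m$ labels and at least three classes, the best factor for such learners is $\coth^2(m\operatorname{artanh}\sqrt\lambda)$, and a reweighted symmetric loss attains it. Improper learners can gain at most a further factor of two. For a fixed number of classes, the large saving over voting needs exponentially many patterns, and polynomially many patterns give a polylogarithmic saving of known order.

These results are statistical. They assume that the votes on a pattern are independent and share one noise rate, and they do not address the cost of minimizing the weighted risk. Finding the best factor for annotators of unequal and unknown skill is a natural next problem.
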